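# Rank Lower Bounds for Factorized Optimization on Positive Semidefinite Stochastic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Optimization over $n\times n$ positive semidefinite stochastic matrices is made scalable by writing the variable as $YY^T$, where $Y$ has $p$ columns. This paper asks how large $p$ must be to exclude spurious local minima in the least-squares fit of a fully observed, noiseless target of rank $r$. If $r\le2$, or if the target is a partition matrix, every $p\ge r$ suffices. From $r=3$ on, the worst case requires a number of columns proportional to $n$: there is an absolute constant $C$ such that, whenever $p\ge5$ and $n\ge Cp$, some target of rank three has a strict spurious local minimum. Moreover, for every $\varepsilon>0$ and all large $n$, some target whose rank depends only on $\varepsilon$ has a strict spurious local minimum with at least $(1-\varepsilon)n$ columns and relative error at least $1-\varepsilon$.

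**Index Terms**—Low-rank factorization, doubly stochastic matrices, spurious local minima, graph-based clustering.

## 1 INTRODUCTION

Several approaches to graph clustering fit a positive semidefinite (PSD) stochastic matrix to a table of similarities. The resulting program is convex but has of order $n^2$ variables. Since its solution is expected to have a small rank $r$, Douik and Hassibi [1] substitute $X=YY^T$ with $Y\in\mathbb R^{n\times p}$. They derive a test that recognizes a solution of the convex program and add columns until the test succeeds. This leaves open whether some $p\ll n$ guarantees in advance that every local minimum is global.

This manuscript answers the question for the denoising problem of [1, Section 6.3] with the noise set to zero. The objective then has condition number one, the target is feasible, and without the entrywise constraint $p=r$ would suffice. Even in this favorable setting, the number of columns needed jumps from $2$ to a constant fraction of $n$ when the rank of the target goes from two to three.

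### 1.1 Related Work

Low-rank factorization of semidefinite programs, and certification through rank deficiency, go back to [2], [3]. With $m$ smooth equality constraints and a generic linear cost, about $\sqrt{2m}$ columns suffice [4] and can be necessary [5]. For nongeneric costs, the maximum cut relaxation can have spurious minima with $n/2$ columns [6]. The extension of [4] to inequalities in [7] counts the constraints that can be active together. The a priori gap bounds of [8], which do not cover row sums, require $p$ to exceed the maximum degree of the constraint graph. Neither gives a guarantee with $p\ll n$ when every entry is constrained.

For a smooth and strongly convex objective on the PSD cone, with condition number $\kappa$, any $p\ge r$ with $p>(\kappa-1)^2r/4$ suffices [9]. The counterexamples in [9], [10] accordingly need $\kappa>1$.

The closest earlier work is Zhang's study [11] of the constraint $Y\ge0$. It shows that fully observed recovery has no spurious minima for targets of rank one but can have them from rank two on, even with many spare columns. That constraint leads to completely positive factorization, and the spurious factor in the fully observed example of [11] has rank one. The constraint $YY^T\ge0$ studied here leads to a convex program at $p=n$ and is designed so that rank-deficient local minimizers are optimal [1]. A counterexample therefore has to keep every column in use.

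### 1.2 Contributions

Let $p^\star(n,r)$ be the number of columns from which on no target of rank at most $r$ has a spurious local minimum. For fixed $r$ and $n\to\infty$, this paper proves that
$$p^\star(n,r)=r\quad(r\le2),\qquad p^\star(n,r)=\Theta(n)\quad(r\ge3),$$
and that $p^\star(n,r)/n$ is eventually at least $1-O(1/r)$. The trivial condition $p\ge n$ can thus be improved by at most a constant factor for $r\ge3$, and this factor tends to one as $r$ grows. The spurious minima can also be far from the target, and can merge any prescribed number of weakly linked clusters.

As in [5], [6], [11], the examples are built from their optimality conditions. The new ingredient is a way of making the error at a spurious point generate linearly many columns, while active constraints prevent these columns from correcting that error.

Section 2 formulates the problem and gives a test for local minimality. Section 3 proves the positive result. Section 4 treats targets of rank three, and Section 5 treats targets of larger bounded rank. Section 6 concludes.

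## 2 THE FACTORIZED DENOISING PROBLEM

This section fixes the problem and the notation, and states the optimality condition used in both constructions.

### 2.1 Problem Formulation

Let $\mathcal D_n=\{X\succeq0: X\ge0,\ X\mathbf 1=\mathbf 1\}$. Given a target $A\in\mathcal D_n$, consider
$$\min_{Y\in\mathbb R^{n\times p}}\ \|YY^T-A\|^2\quad\text{s.t.}\quad YY^T\ge0,\quad YY^T\mathbf 1=\mathbf 1.\tag{1}$$
When $p\ge\operatorname{rank}A$, a local minimizer is *spurious* if $YY^T\ne A$. For $r\le n$, define $p^\star(n,r)$ as the least $p_0\ge r$ such that no target of rank at most $r$ has a spurious local minimizer for any $p\ge p_0$.

A matrix $X\in\mathcal D_n$ of rank $p$ is a *strict local minimizer of rank $p$* if every other nearby element of $\mathcal D_n$ of rank at most $p$ is farther from $A$. Every $n\times p$ factor of such an $X$ is a local minimizer of (1).

### 2.2 Notation and Terminology

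Norms and inner products are Euclidean or Frobenius. Write $J=\mathbf 1\mathbf 1^T$ and $H=I-J/n$. The symbols $\odot$ and $\dagger$ denote the entrywise product and the pseudoinverse. A *partition matrix* is, up to a permutation of the indices, block diagonal with blocks $J/n_i$ of size $n_i$.

For symmetric $G$, let $G_+$ be its projection onto the PSD cone and let $G_-=G_+-G$. Recall that $G_+$ is the gradient of $\frac12\|G_+\|^2$ and that
$$\langle G'_+-G_+,\,G'-G\rangle\ge\|G'_+-G_+\|^2.\tag{2}$$

Vectors defined on a subset of the indices are extended by zero. For disjoint index sets $L,R$ and an $L\times R$ matrix $F$, the symmetric matrix $[F]$ has the blocks $F$ and $F^T$ in positions $L\times R$ and $R\times L$, and zeros elsewhere.

### 2.3 A Sufficient Condition for Local Minimality

The following is the usual second-order sufficient condition, written for matrices of fixed rank.

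**Lemma 1.** *Let $X\in\mathcal D_n$ have rank $p$, and let $P$ be the orthogonal projector onto its kernel. Suppose that*
$$X-A=\Phi+\lambda\mathbf 1^T+\mathbf 1\lambda^T+S,\tag{3}$$
*where $\Phi=\Phi^T\ge0$, $\Phi\odot X=0$ and $SX=0$. Call a symmetric $D$ critical if $D\mathbf 1=0$, $\Phi\odot D=0$ and $PDP=0$. If*
$$\|D\|^2+2\operatorname{Tr}(SDX^\dagger D)>0\tag{4}$$
*for every nonzero critical $D$, then $X$ is a strict local minimizer of rank $p$.*

*Proof:* Otherwise there are nonzero $D_i\to0$ such that $X+D_i\in\mathcal D_n$ has rank at most $p$ and is no farther from $A$ than $X$. The Schur complement of $X+D_i$ with respect to the range of $X$ vanishes, so $PD_iP=PD_iX^\dagger D_iP+O(\|D_i\|^3)$. Since $S=PSP$ and $D_i\mathbf 1=0$, (3) gives
$$0\ge\|D_i\|^2+2\langle\Phi,D_i\rangle+2\operatorname{Tr}(SD_iX^\dagger D_i)+O(\|D_i\|^3).$$
The matrix $\Phi\odot D_i$ is entrywise nonnegative, and hence it is $O(\|D_i\|^2)$. Any limit point of $D_i/\|D_i\|$ is therefore critical and violates (4). ∎

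For critical $D$, the columns of $DP$ lie in the range of $X$, and $\|D\|^2\ge2\|DP\|^2$.

## 3 TARGETS WITHOUT SPURIOUS LOCAL MINIMA

This section shows that no spare column is needed for targets of rank at most two or for exact partitions.

**Theorem 1.** *Let $A\in\mathcal D_n$ and $p\ge\operatorname{rank}A$. If $\operatorname{rank}A\le2$, or $A$ is a partition matrix, or $p\ge n$, then every local minimizer of (1) satisfies $YY^T=A$.*

*Proof:* Let $Y$ be a local minimizer and $X=YY^T$. Suppose first that the ranges of $X$ and $A$ lie in a subspace with an orthonormal basis $U$ of at most $p$ vectors. Write $U^TY=(U^TXU)^{1/2}O$, where $O$ has orthonormal rows. The segment $X_\tau=(1-\tau)X+\tau A$ lifts to the continuous feasible curve $U(U^TX_\tau U)^{1/2}O$, which starts at $Y$. The objective decreases along it unless $X=A$. This settles the case $p\ge n$. In the other cases, it remains to show that $X=\Pi X$, where $\Pi$ projects onto the range of $A$.

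If $((1-\tau)I+\tau M)Y$ is feasible for small $\tau\ge0$, differentiation gives
$$\operatorname{Tr}\big((X-A)(M-I)X\big)\ge0.\tag{5}$$
Every doubly stochastic $M$ is admissible in this sense. If $M=\Pi$ is admissible, (5) reads $-\|(I-\Pi)X\|^2\ge0$, and the proof is complete. This covers partition matrices, for which $\Pi=A$. In particular it covers $J/n$, the only target of rank one.

Now let $A=J/n+aa^T$ with $0\ne a\perp\mathbf 1$, and put $x=Xa/\|a\|^2$. With $z=e_i-e_j$, the matrix $M=I-zz^T$ is a transposition, and (5) gives $\|Xz\|^2\le z^TXAz$. By the Cauchy–Schwarz inequality,
$$(x_i-x_j)^2\le\frac{\|Xz\|^2}{\|a\|^2}\le(x_i-x_j)(a_i-a_j).$$
Thus $x_i-x_j$ lies between $0$ and $a_i-a_j$. Since $x$ and $a$ have zero mean, averaging over $j$ at the two extreme entries of $a$ shows that all entries of $x$ lie in $[\min a,\max a]$. Averaging $(x_i-x_j)(a_i-a_j)$ over all pairs shows that $\mu=a^Tx/\|a\|^2$ lies in $[0,1]$. Because $A\ge0$, it follows that
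$$\Pi X=J/n+ax^T\ge0,\qquad \Pi X\Pi=J/n+\mu aa^T\ge0.$$
Together with $\Pi\mathbf 1=\mathbf 1$, these inequalities show that $\Pi$ is admissible. ∎

## 4 TARGETS OF RANK THREE

This section proves that one more eigenvalue in the target forces linearly many columns.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $p\ge5$ and $n\ge Cp$, some entrywise positive $A\in\mathcal D_n$ of rank three has a strict local minimizer $X\ne A$ of rank $p$.*

In the construction, the negative curvature involves a vector $v$ supported on a set $N$, and all constraints between $N$ and a second set $R$ have positive multipliers. Columns that are nonzero on $R$ then cannot turn toward $v$. Subsection 4.1 gives an explicit limiting instance. Subsection 4.2 converts it into a matrix of rank four, and Subsection 4.3 adds $m=p-4$ columns. Subsection 4.4 applies Lemma 1.

### 4.1 The Limiting Instance

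Let $\delta=1/50$, and let $k$ be a large odd constant to be fixed below. Split the indices into sets $L,R$ of size $d=km$ and a remainder $M$. Subdivide them as follows:

- $L=L_*\cup N$ and $N=N_+\cup N_-\cup N_0$, with $|L_*|=|N_+|=|N_-|=m$.
- $R=R_*\cup R_+\cup R_-$, with $|R_*|=m$ and $|R_+|=|R_-|$.
- $M=M_+\cup M_-$, with sizes that differ by at most one.

Given a number $s_*$, let $s\in\mathbb R^L$ equal $s_*$ on $L_*$, $\sigma_0$ on $N_0$, and $\sigma_0\pm\sigma$ on $N_\pm$. Let $t\in\mathbb R^R$ equal $-1$ on $R_*$ and $\tau_0\pm\tau$ on $R_\pm$. The numbers $\sigma_0,\tau_0$ and $\sigma,\tau>0$ are determined by
$$\mathbf 1^Ts=\mathbf 1^Tt=0,\qquad\|s\|^2=\|t\|^2=5d/7.$$
For bounded $s_*$ and $k\to\infty$, one has $\sigma_0,\tau_0\to0$, $\sigma=\Theta(\sqrt k)$ and $\tau\to\sqrt{5/7}$. In particular, $|t_j|<1$ on $R_\pm$ for large $k$. Put
$$v=k^{3/4}\Big(\mathbf 1_{N_+}+\mathbf 1_{N_-}-\tfrac{2}{k-3}\mathbf 1_{N_0}\Big),\qquad c=\mathbf 1_{N_+}-\mathbf 1_{N_-}.$$
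The vector $v$ is orthogonal to $\mathbf 1$ and $s$.

Let $\mathcal U_L=\operatorname{span}(\mathbf 1_L,s)$ and $\mathcal U_R=\operatorname{span}(\mathbf 1_R,t)$. The space $\mathcal U_L\otimes\mathcal U_R$ consists of the matrices with entries $f(s_i,t_j)$, where $f$ is affine in each variable. Let $\bar F$ be the matrix of
$$\bar f(\alpha,\beta)=4\delta+64(\alpha+\delta^2\beta)-20\delta\alpha\beta.$$
Listing the entries on $L$ and then those on $R$, define
$$x=(7s;\,5),\quad y=(5\delta;\,7\delta t),\quad \bar x=(s;\,-1),\quad \bar y=(-1;\,t),$$
$$\bar w=(\delta-5s;\ 1-5\delta t),\qquad\bar\eta=(0;\ 4+4\delta t).$$
The vectors $x,y,\bar x,\bar y$ are mutually orthogonal. Set
$$W=xx^T+yy^T,\qquad Z=24\bar x\bar x^T+24\delta^2\bar y\bar y^T-5\delta(\bar x\bar y^T+\bar y\bar x^T).$$
Both matrices are PSD of rank two, and $WZ=0$. On $L\times R$ one has $W_{ij}=35(s_i+\delta^2t_j)$. Expanding the blocks $L\times L$, $R\times R$ and $L\times R$ gives
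$$\bar w\bar w^T+[\bar F]=W-Z,\qquad \bar w+\bar\eta=-5\bar x-\delta\bar y.\tag{6}$$

The root of $\bar f(\cdot,-1)$ is $\bar s=-\delta(1-16\delta)/(16+5\delta)<0$. Both partial derivatives of $\bar f$ are positive at $(\bar s,-1)$. For $s_*=\bar s$ and $k$ large, the following two inequalities hold:
$$\bar F_{ij}+v_i\bar\eta_j>0\qquad(i\in N,\ j\in R),\tag{7}$$
$$(\bar w_i+v_i)\bar w_j-W_{ij}>0\qquad(i\in L,\ j\in R).\tag{8}$$
Indeed, the left side of (8) equals
$$\delta(1-40\delta t_j)-s_i(40-25\delta t_j)+v_i(1-5\delta t_j).$$
On $N_\pm$, the term containing $v_i=k^{3/4}$ dominates both expressions. On $N_0$, both $s_i$ and $v_i$ tend to zero, which leaves $4\delta(1+16\delta t_j)>0$ and $\delta(1-40\delta t_j)>0$. On $L_*$, one has $v_i=0$ and $s_i<0$.

Fix such a $k$. It does not depend on $m$, and (7) and (8) persist for $s_*$ near $\bar s$.

### 4.2 A Solution of Rank Four

For $\theta>0$, let $a$ equal $1+35\theta^2s$ on $L$ and $-1-35\theta^2\delta^2t$ on $R$. On $M_\pm$, let it equal $\pm\frac12$ plus a common constant. Let $w$ equal $\bar w$ on $L\cup R$ and a constant on $M$. The two constants are chosen so that $\mathbf 1^Ta=\mathbf 1^Tw=0$. For an $L\times R$ matrix $F$, define
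$$G(F)=\theta^{-2}aa^T+ww^T+H[F]H,\qquad Q(F)=(G(F)_+)_{LR}+\theta^{-2}J.$$
Then $Q$ is the gradient of $\psi(F)=\frac14\|G(F)_+\|^2+\theta^{-2}\langle J,F\rangle$. The candidate minimizer will be $(J+\theta^2G(F)_+)/n$, whose $L\times R$ block is $\theta^2Q(F)/n$. Given $\gamma\in\mathbb R$ and $\eta\in\mathbb R^R$, put
$$A=\tfrac1n\Big(J+(a+\theta^2\gamma v)(a+\theta^2\gamma v)^T+\theta^2(w+v)(w+v)^T\Big),\tag{9}$$
$$\omega=w+\gamma a+H\eta+\tfrac12(1+\theta^2\gamma^2)v.\tag{10}$$

**Proposition 1.** *There are absolute constants $\theta$ and $C$ such that, for all $m\ge1$ and $n\ge Cm$, one can choose $s_*$ and $F_0\in\mathcal U_L\otimes\mathcal U_R$ with the following properties. Here $f_0$ is the polynomial of $F_0$, and $V_0=G(F_0)_+$.*

*(a) $Q(F_0)=0$, and $J+\theta^2V_0$ is positive outside the blocks $L\times R$ and $R\times L$.*

*(b) $f_0(s_*,-1)=0$, and both partial derivatives of $f_0$ are positive at this point.*

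*(c) $G(F_0)$ has three positive and two negative eigenvalues. The range of $V_0$ restricts onto $\mathcal U_L$ on $L$ and onto $\mathcal U_R$ on $R$.*

*(d) The equation $V_0(w+\gamma a+\eta)=0$ has a unique solution $(\gamma,\eta)\in\mathbb R\times\mathcal U_R$. For this solution,*
$$A>0,\qquad F_0+v\eta^T>0\ \text{ on }N\times R,\qquad 4\|v\|\|\omega\|\|c\|<\|V_0c\|.\tag{11}$$

*Proof:* It suffices to prove the claims when $\theta\to0$ and $n/m\to\infty$. All estimates are uniform in $m$, in $s_*$ near $\bar s$, and in $F\in\mathcal U_L\otimes\mathcal U_R$ with bounded coefficients.

Put $\mathcal U=\mathcal U_L\oplus\mathcal U_R\oplus\operatorname{span}(\mathbf 1_{M_+},\mathbf 1_{M_-})$. The range of $G(F)$ lies in the five-dimensional space $\mathcal U\cap\mathbf 1^\perp$, so $Q$ maps $\mathcal U_L\otimes\mathcal U_R$ into itself. In terms of polynomial coefficients, this map does not depend on $s_*$.

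A vector with bounded entries that is supported on $L\cup R$ has components $o(\sqrt d)$ along the directions of $\mathbf 1$ and $a$. Also, $\|w-\bar w\|=o(\sqrt d)$. Consequently,
$$G(F)=\theta^{-2}aa^T+\Gamma+o(d),\qquad\Gamma=\bar w\bar w^T+[F]+o(d),\tag{12}$$
where $\Gamma$ is the compression of $\bar w\bar w^T+[F]$ to $a^\perp$. The projection onto the PSD cone is nonexpansive by (2), so
$$G(F)_+=\theta^{-2}aa^T+(\bar w\bar w^T+[F])_++o(d).\tag{13}$$
On $L\times R$ one has $\theta^{-2}(1+a_ia_j)=-W_{ij}+O(\theta^2)$. Hence $Q(F)=\bar Q(F)+o(d)$, where
$$\bar Q(F)=\big((\bar w\bar w^T+[F])_+-W\big)_{LR}.$$

By (2) and (6), $\langle\bar Q(F),F-\bar F\rangle\ge0$, with equality only if $(\bar w\bar w^T+[F])_+=W$. In that case $[F-\bar F]W=0$. This forces $F=\bar F$, because the restrictions of $x,y$ to $R$ span $\mathcal U_R$. Moreover, $d^{-2}\langle\bar Q(F),F-\bar F\rangle$ is a fixed continuous function of the four coefficients of $F$.

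Therefore, for each fixed $\rho>0$, one eventually has $\langle Q(F),F-\bar F\rangle>0$ on the sphere $\|F-\bar F\|=\rho d$. A minimizer of $\psi$ over the enclosed ball is then interior, so it is a zero of $Q$. This yields $F_0$ with $Q(F_0)=0$ and $f_0\to\bar f$. Choosing $s_*$ as the root of $f_0(\cdot,-1)$ gives (b).

The matrix $V_0$ is constant on products of the parts listed in Subsection 4.1, each of which has at least $m$ elements. By (13), the entries of $J+\theta^2V_0$ are therefore $1+a_ia_j+O(\theta^2)$. Outside the two excluded blocks, they are at least $\frac12-o(1)$. This proves (a).

The nonzero eigenvalues of $W-Z$ have order $d$. Thus (6) and (12) give the signs in (c). They also show that the projector onto the range of $V_0$ is within $o(1)$ of the projector onto $\operatorname{span}(a,x,y)$. The rest of (c) follows.

The vector $a$ is asymptotically orthogonal to $\mathcal U_L\oplus\mathcal U_R$. The projection of $\gamma a+\eta$ onto the range of $V_0$ thus has norm at least a constant times $|\gamma|\|a\|+\|\eta\|$, so the system in (d) is nonsingular. By (6), the projection of $w+\bar\eta$ has norm $o(\sqrt d)$. Hence
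$$|\gamma|\|a\|+\|\eta-\bar\eta\|=o(\sqrt d).$$
In particular, $\gamma\to0$ and $\eta\to\bar\eta$ entrywise. The second inequality in (11) now follows from (7). The entries of $nA/\theta^2$ on $L\times R$ tend to the left side of (8), and the entries of $nA$ off this block and its transpose are $1+a_ia_j+o(1)$. Thus $A>0$.

Finally, $a^Tc=70\theta^2\sigma m$, so (13) gives $\|V_0c\|\ge70\sigma m\|a\|-O(m^{3/2})$. Since $\|a\|$ has order $\sqrt n$ and $\|v\|\|\omega\|\|c\|=O(m^{3/2})$, the last inequality in (11) holds when $n/m$ is large. ∎

### 4.3 Adding $m$ Columns

From now on, $m,n,\theta$ are fixed. Let $\mathcal V_L\subset\mathbb R^L$ consist of the vectors that are affine functions of $s$ on $N$. Let $\mathcal V_R\subset\mathbb R^R$ consist of those that are affine functions of $t$ on $R_+\cup R_-$. Both spaces have dimension $m+2$, and $v\perp\mathcal V_L$.

Let $\mathcal W_L$ and $\mathcal W_R$ be the orthogonal complements of $\mathcal U_L$ in $\mathcal V_L$ and of $\mathcal U_R$ in $\mathcal V_R$, with projectors $P_L$ and $P_R$. A vector of $\mathcal W_L$ that vanishes on $L_*$ is affine in $s$ on $N$ and orthogonal there to $\mathbf 1$ and $s$, so it is zero. Restriction is therefore a bijection $\mathcal W_L\to\mathbb R^{L_*}$, and likewise $\mathcal W_R\to\mathbb R^{R_*}$.

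The space $\mathcal F=\mathcal V_L\otimes\mathcal V_R$ contains every matrix supported on $L_*\times R_*$. For $F\in\mathcal F$, the matrix $G(F)$ acts on $(\mathcal U\cap\mathbf 1^\perp)\oplus\mathcal W_L\oplus\mathcal W_R$, and $Q(F)\in\mathcal F$. Within this space, the kernel of $G(F_0)$ is $\mathcal W_L\oplus\mathcal W_R$.

The next lemma uses the directional derivative of the PSD projection [12]. In an orthonormal eigenbasis of $G$, with eigenvalues $\mu_i$,
$$(G+\Delta)_+=G_++\Delta^\sharp+o(\|\Delta\|).$$
Here the kernel block of $\Delta^\sharp$ is the PSD projection of the kernel block of $\Delta$. Every other entry of $\Delta^\sharp$ is
$$\frac{\max(\mu_i,0)+\max(\mu_j,0)}{|\mu_i|+|\mu_j|}\,\Delta_{ij}.$$

**Lemma 2.** *There is a linear map $\mathcal L$ on $\mathcal F$ such that $Q(F_0+F)=\mathcal LF+o(\|F\|)$. It satisfies $P_L(\mathcal LF)P_R=\frac12P_LFP_R$, and $\langle\mathcal LF,F\rangle>0$ for $F\ne0$.*

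*Proof:* Take $\Delta=H[F]H$, whose kernel block is $[B]$ with $B=P_LFP_R$. The $L\times R$ block of $[B]_+$ is $B/2$. Hence $\mathcal LF=(\Delta^\sharp)_{LR}$ is linear in $F$ and satisfies the stated identity.

The quantity $2\langle\mathcal LF,F\rangle=\langle\Delta^\sharp,\Delta\rangle$ is a sum of nonnegative terms. It vanishes only if $B=0$ and $H[F]V_0=0$. The columns of $[F]V_0$ vanish on $M$, so the latter condition means $[F]V_0=0$. By Proposition 1(c), $F$ then annihilates $\mathcal U_R$ and $F^T$ annihilates $\mathcal U_L$. Thus $F=B=0$. ∎

**Proposition 2.** *For small $\epsilon>0$, there are $F_\epsilon\in\mathcal F$ and orthogonal matrices $O_\epsilon$ that preserve $\mathcal V_L,\mathcal V_R$ and fix $\mathbf 1$ and $v$, with $F_\epsilon\to F_0$ and $O_\epsilon\to I$ as $\epsilon\to0$, such that the following holds. Define $G_\epsilon,Q_\epsilon$ with $O_\epsilon a,O_\epsilon w$ in place of $a,w$, and let $V_\epsilon=G_\epsilon(F_\epsilon)_+$.*

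*(a) $Q_\epsilon(F_\epsilon)$ vanishes outside $L_*\times R_*$. On that block, $Q_\epsilon(F_\epsilon)$ and $F_\epsilon$ are nonnegative and have disjoint supports.*

*(b) $V_\epsilon$ has rank $m+3$. Its range converges to $\operatorname{range}(V_0)\oplus\mathcal T$, where $\mathcal T$ is the graph of an isometry from $\mathcal W_R$ onto $\mathcal W_L$.*

*Proof:* Number both $L_*$ and $R_*$ by $1,\dots,m$. Let $E$ and $E'$ be supported on $L_*\times R_*$, with
$$E_{ij}=\max(i-j+1,0),\qquad E'_{ij}=\max(j-i-1,0).$$
Put $F_1=\mathcal L^{-1}E$. Lemma 2 gives $P_L(F_1-2E)P_R=0$. Vectors in $\mathcal U_L$ and $\mathcal U_R$ are constant on $L_*$ and $R_*$. On $L_*\times R_*$, the matrix $F_1-2E$ is therefore a function of $i$ plus a function of $j$. The same is true of $F_1-2E'$, because $E_{ij}-E'_{ij}=i-j+1$. By Proposition 1(b), there are $\dot s\in\mathcal W_L$ and $\dot t\in\mathcal W_R$ such that, on this block,
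$$\partial_1f_0(s_*,-1)\,\dot s_i+\partial_2f_0(s_*,-1)\,\dot t_j+(F_1)_{ij}=2E'_{ij}.\tag{14}$$

Let $O_\epsilon$ be a rotation in each of the planes $\operatorname{span}(s,\dot s)$ and $\operatorname{span}(t,\dot t)$, with
$$O_\epsilon s=s+\epsilon\dot s+O(\epsilon^2),\qquad O_\epsilon t=t+\epsilon\dot t+O(\epsilon^2).$$
It also fixes $\mathbf 1_L$ and $\mathbf 1_R$. Let $F_0^\epsilon$ have entries $f_0((O_\epsilon s)_i,(O_\epsilon t)_j)$, so that $[F_0^\epsilon]=O_\epsilon[F_0]O_\epsilon^T$. By (14), there is a matrix
$$\tilde F=F_0^\epsilon+\epsilon F_1+O(\epsilon^2)\in\mathcal F$$
that equals $2\epsilon E'$ on $L_*\times R_*$. Conjugating by $O_\epsilon$ and applying Lemma 2 gives, uniformly over $K\in\mathcal F$ with $\|K\|\le1$,
$$Q_\epsilon(\tilde F+\epsilon K)=\epsilon(E+\mathcal LK)+o(\epsilon).$$

Let $F_\epsilon=\tilde F+\epsilon K$ minimize the potential of $Q_\epsilon$ over those $K$ in this ball for which $F_\epsilon\ge0$ on $L_*\times R_*$. Since $K=0$ is allowed, optimality gives $\langle Q_\epsilon(F_\epsilon),K\rangle\le0$. Also $\langle E,K\rangle\ge0$, because $\tilde F$ vanishes on the support of $E$. It follows that $\langle\mathcal LK,K\rangle\le o(1)$, so $K\to0$. The ball constraint is thus inactive, and the remaining optimality conditions are exactly (a).

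Finally,
$$O_\epsilon^TG_\epsilon(F_\epsilon)O_\epsilon=G(F_0)+\epsilon H[F_1]H+o(\epsilon).$$
The kernel block of $H[F_1]H$ is $2[P_LEP_R]$. On $L_*\times R_*$, the matrix $E$ is triangular with unit diagonal, so $P_LEP_R$ has rank $m$. The kernel block therefore has $m$ positive and $m$ negative eigenvalues. By the singular value decomposition, its positive eigenspace $\mathcal T$ is the graph of an isometry. First-order perturbation of the zero eigenvalue of $G(F_0)$ gives (b). ∎

### 4.4 Proof of Theorem 2

Consider the square linear system
$$V_\epsilon(O_\epsilon w+\gamma\,O_\epsilon a+\eta)=0,\qquad(\gamma,\eta)\in\mathbb R\times\mathcal V_R.\tag{15}$$
It says that the vector in parentheses is orthogonal to the range of $V_\epsilon$. In the limit $\epsilon\to0$, orthogonality to $\mathcal T$ forces $\eta\in\mathcal U_R$, and the remaining equations are those of Proposition 1(d). Thus (15) is nonsingular for small $\epsilon$, and its solution converges to the solution found there.

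Define $A$ and $\omega$ by (9) and (10), using this solution and $O_\epsilon a,O_\epsilon w$. By continuity, (11) holds with $F_\epsilon,V_\epsilon$ in place of $F_0,V_0$. Fix such an $\epsilon$ and put
$$X=\frac{J+\theta^2V_\epsilon}{n},\qquad\Phi=[F_\epsilon+v\eta^T],\qquad S=G_\epsilon(F_\epsilon)_--v\omega^T-\omega v^T.$$

The target $A$ is positive, lies in $\mathcal D_n$, and has rank at most three. By Propositions 1(a) and 2, $X$ lies in $\mathcal D_n$ and has rank $m+4=p$. It vanishes on $N\times R$, so $X\neq A$.

The $L\times R$ block of $\Phi$ is positive on $N\times R$ by (11), and on $L_*\times R_\pm$ by Proposition 1(b). Together with Proposition 2(a), this gives $\Phi\ge0$ and $\Phi\odot X=0$. Expanding (9) yields
$$\frac n{\theta^2}(X-A)=H\Phi H+S.$$
Moreover, $Xv=0$, and $X\omega=0$ by (15). Hence $SX=0$, and (3) holds after scaling $\Phi$ and $S$ by $\theta^2/n$.

It remains to verify (4). Since (15) is nonsingular, no nonzero vector of $\mathcal V_R$ is orthogonal to the range of $V_\epsilon$. This range has dimension $m+3$, and $\mathcal V_R$ has dimension $m+2$. The vectors in the range that vanish on $R$ therefore form a line. That line is spanned by $V_\epsilon c$, because $V_\epsilon$ is constant on $R\times N$ and $\mathbf 1^Tc=0$.

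Let $D\ne0$ be critical. The vector $Dv$ lies in the range of $X$ and is orthogonal to $\mathbf 1$. It vanishes on $R$, since $\Phi$ is positive on $R\times N$. Hence $Dv$ is a multiple of $V_\epsilon c$, and
$$\|V_\epsilon^\dagger Dv\|\le\frac{\|c\|}{\|V_\epsilon c\|}\|Dv\|.$$
The scaling factors cancel in (4), whose left side is
$$\|D\|^2+2\operatorname{Tr}(SDV_\epsilon^\dagger D)\ \ge\ \|D\|^2-4(D\omega)^TV_\epsilon^\dagger Dv\ \ge\ \Big(1-\frac{4\|v\|\|\omega\|\|c\|}{\|V_\epsilon c\|}\Big)\|D\|^2>0.$$
Lemma 1 shows that $X$ is a strict local minimizer of rank $p$. By Theorem 1, the rank of $A$ is exactly three. ∎

## 5 TARGETS OF LARGER BOUNDED RANK

This section gives an explicit construction in which almost $n$ columns are used and an arbitrary connected block of the target is lost. Its notation is independent of that of Section 4.

### 5.1 Erasing a Block of the Target

**Theorem 3.** *Let $k,m\ge2$, and let $B\in\mathcal D_\ell$ have $1$ as a simple eigenvalue. Put*
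$$n=k^2m+\ell+5,\qquad p=(k^2-2k+2)m+3k+2.$$
*There is a target $A=A'\oplus B\in\mathcal D_n$ with $\operatorname{rank}A'=3k+3$ that has a strict local minimizer $X\ne A$ of rank $p$. The block of $X$ in the position of $B$ is constant, so that*
$$\|X-A\|^2\ge\|B\|^2-1\ge\|A\|^2-3k-4.$$

*Proof:* Split the indices into $\{0\}$ and sets $I_1,I_2,I_3$ of sizes $4$, $q=k^2m$ and $\ell$.

On $I_1$, let $X_1$ and $\Gamma_1$ be the circulant matrices with first rows $\frac14(2,1,0,1)$ and $(0,0,1,0)$. The matrix $X_1$ has eigenvalues $1,\frac12,\frac12,0$ and null vector $u=\frac12(1,-1,1,-1)^T$.

Identify $I_2$ with $\mathbb Z_{km}\times\mathbb Z_k$. Let $K$ be the circulant matrix on $\mathbb Z_{km}$ with eigenvalue $1-|j|/k$ at the frequencies $|j|<k$ and eigenvalue zero at the others. By Fejér's formula,
$$K_{i0}=\frac{\sin^2(\pi i/m)}{k^2m\,\sin^2(\pi i/(km))}\qquad(i\ne0).$$
Thus $K\ge0$, with zeros exactly where the difference of the indices is a nonzero multiple of $m$. The matrix
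$$T=\tfrac12\Big(K\otimes\tfrac1kJ+\tfrac1{km}J\otimes I\Big)\in\mathcal D_q$$
has rank $3k-2$. Its zero entries have the indicator matrix $\Gamma=(k\Pi-I)\otimes(J-I)$, where $\Pi$ averages over the cosets of $m\mathbb Z_{km}$. The positive eigenvalues of $\Gamma$ are $(k-1)^2$, with multiplicity $m$, and $1$, with multiplicity $m(k-1)^2$. All its other eigenvalues equal $-(k-1)$.

Let $E$ project onto $\operatorname{range}(T)\cap\mathbf 1^\perp$. Inspection of the frequencies shows that this space lies in the negative eigenspace of $\Gamma$. On the support of $\Gamma$, the entries of $\Gamma_+$ equal $((k-1)^2+1)/k^2$ and those of $E$ equal $-3/q$. So $\Gamma_+-(k-1)E$ takes a constant value $\xi$ there, and $\xi q>(k-1)^2$.

For a small $\phi>0$, define successively
$$\xi_2=\phi\big(\xi q-(k-1)^2\big),\qquad\lambda_2=-\tfrac12\phi\xi,\qquad\lambda_0=\xi_2-\lambda_2,$$
$$\xi_3=\frac{2\ell\lambda_0}{2\ell+1},\qquad\lambda_3=-\frac{\xi_3}{2\ell},\qquad\mu=\frac{2\lambda_0+q\xi_2+\ell\xi_3}{4},$$
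$$\lambda_1=-\mu-\lambda_0,\qquad\phi_1=\mu-8\lambda_1.$$
All these numbers are proportional to $\phi$. The numbers $\lambda_1,\lambda_2,\lambda_3$ are negative, and the others are positive. Set
$$A_1=X_1+\tfrac14uu^T-\phi_1\Gamma_1-2\lambda_1J,\qquad X_2=T+\phi\big(\Gamma_+-(k-1)E-\xi J\big),$$
$$A=\begin{pmatrix}1-4\mu&\mu\mathbf 1^T\\ \mu\mathbf 1&A_1\end{pmatrix}\oplus T\oplus B,\qquad
X=\begin{pmatrix}1-q\xi_2-\ell\xi_3&0&\xi_2\mathbf 1^T&\xi_3\mathbf 1^T\\0&X_1&0&0\\ \xi_2\mathbf 1&0&X_2&0\\ \xi_3\mathbf 1&0&0&\frac{1-\xi_3}{\ell}J\end{pmatrix}.$$

Both matrices have unit row sums. The matrix $X_1+\frac14uu^T$ is entrywise positive and positive definite. For small $\phi$, it follows that $A\in\mathcal D_n$ and that $\operatorname{rank}A'=5+(3k-2)$. The matrix $X_2$ vanishes on the support of $\Gamma$ and is positive elsewhere, so $X\ge0$.

On the invariant subspace $\mathcal S=\operatorname{span}(e_0,\mathbf 1_{I_2},\mathbf 1_{I_3})$, the matrix $X$ acts as $I+O(\phi)$. On the zero-sum vectors of $I_2$, it is PSD of rank $(3k-3)+m(k^2-2k+2)-1$. Adding the three dimensions of $\mathcal S$ and the rank of $X_1$ shows that $X\in\mathcal D_n$ has rank $p$.

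Let $\lambda$ equal $\lambda_0$ at the index $0$ and $\lambda_i$ on $I_i$. Let $\Phi$ equal $\phi_1\Gamma_1$ on $I_1\times I_1$, $\phi\Gamma$ on $I_2\times I_2$, and $-\lambda_i-\lambda_j>0$ on $I_i\times I_j$ for $i\ne j$, with zeros elsewhere. A comparison of the blocks verifies (3) with
$$S=0\oplus\big(-\tfrac14uu^T\big)\oplus\phi\big(\Gamma_--(k-1)E\big)\oplus\big(J/\ell-B\big).$$
Here $\Phi\odot X=0$ and $SX=0$, and the block of $S$ on $I_2$ is PSD.

Let $D\ne0$ be critical, and let $\beta<1$ bound the eigenvalues of $B$ on $\mathbf 1^\perp$. Since $D$ vanishes on $I_i\times I_j$ for $i\neq j$, the vector $Du$ lies in $\operatorname{span}(e_0)\oplus\operatorname{range}(X_1)$. Hence $u^TDX^\dagger Du\le2\|Du\|^2$. Likewise, for a zero-sum vector $z$ on $I_3$, one has $Dz\in\mathcal S$, so $z^TDX^\dagger Dz\le(1+O(\phi))\|Dz\|^2$. Summing over the negative eigenvectors of $S$ gives, for small $\phi$,
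$$-2\operatorname{Tr}(SDX^\dagger D)\le2\max\{\tfrac12,\ \beta+O(\phi)\}\,\|DP\|^2<\|D\|^2.$$
Lemma 1 applies. The error bound follows from $\|B-J/\ell\|^2=\|B\|^2-1$ and $\|A'\|^2\le\operatorname{rank}A'$. ∎

### 5.2 The Number of Columns Needed

**Corollary 1.** *The following statements hold.*

*(a) $p^\star(n,r)=r$ for $r\le2$. For $3\le r\le n$ and $n\ge5C$, one has $n/C\le p^\star(n,r)\le n$.*

*(b) For fixed $r\ge10$,*
$$\liminf_{n\to\infty}\frac{p^\star(n,r)}n\ge\max\Big\{\frac12,\ 1-\frac6{r-6}\Big\}.$$

*(c) For every $\varepsilon>0$ there is an $r$ such that, for all large $n$, some target $A\in\mathcal D_n$ of rank $r$ has a spurious strict local minimizer $X$ of rank at least $(1-\varepsilon)n$ with $\|X-A\|\ge(1-\varepsilon)\|A\|$.*

*Proof:* Part (a) follows from Theorems 1 and 2.

For (b), apply Theorem 3 with $k=\lfloor(r-4)/3\rfloor$ and $B=J/\ell$, where $1\le\ell\le k^2$ is chosen to fit $n$. Then $p/n\to1-2(k-1)/k^2$, which is at least the stated bound.

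For (c), choose $k>2/\varepsilon$, and let $B$ be the average of $J/\ell$ and a partition matrix with $h$ blocks. Then $\operatorname{rank}B=h$ and $\|B\|^2=1+(h-1)/4$. Fix $h$ large enough for the error bound of Theorem 3 to give the claim, choose $h\le\ell<h+k^2$ to fit $n$, and let $m\to\infty$. ∎

The weight of $J/\ell$ in this choice of $B$ can be any positive number. Arbitrarily weak links between $h$ clusters thus allow all of them to be merged at a local minimum, whereas targets that are exact partitions have no spurious minima by Theorem 1.

The minimizers in Theorems 2 and 3 have zero entries, so their factors lie on the boundary of the open manifold $\{YY^T>0,\ YY^T\mathbf 1=\mathbf 1\}$ used by the algorithms of [1]. They still obstruct descent on that manifold. By strictness and compactness, the objective exceeds its value at $X$ by a positive margin at all feasible matrices of rank at most $p$ on a small sphere around $X$. For small $\tau>0$, the positive rank-$p$ matrix $(1-\tau)X+\tau J/n$ lies inside the sphere and below this margin. No continuous descent path with $p$ columns leads from it to $A$. The margin, and with it a spurious local minimum, also survives every sufficiently small perturbation of the data.

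## 6 CONCLUSION

This manuscript determines, up to a constant factor, the worst-case number of columns needed to exclude spurious local minima when fitting a noiseless PSD stochastic matrix of fixed rank $r$. The number is $r$ for $r\le2$ and is linear in $n$ for $r\ge3$, with a proportion that tends to one as $r$ grows. For general targets, the a posteriori test of [1] therefore cannot be replaced by a bound on $p$ that depends only on the rank and the condition number.

The constant $C$ is large and has not been optimized, and the exact proportion for each $r\ge3$ remains open. The results concern the existence of local minima and do not estimate how often a randomly initialized method reaches one.
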